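# Testing for Differences that Affect Decision Making: An Algebraic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-Jensen Shannon divergence between two distributions vanishes exactly when one action is optimal for both. We study how many samples it takes to test this when a decision is made separately in each of $k$ contexts, so that learning the decisions takes $\Theta(k)$ samples. For every bounded loss on a finite outcome set, we prove that $k^{1-c}$ samples suffice for some $c>0$ if and only if the zero set of the divergence is defined by polynomial equations. No nontrivial task can be tested with $o(k^{6/7})$ samples, and squared loss attains this order. Ridge regression in $d$ dimensions takes $\Theta(k^{1-1/(4d+3)})$ samples, while quartic loss and every nontrivial task with finitely many actions take $\Theta(k/\log k)$. These results follow from a general theorem on hypotheses imposed context by context, which also contains the known exponents for closeness and conditional independence testing.

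## 1 INTRODUCTION

After a distribution changes, a decision maker needs to know whether the change calls for a different action. Zhao et al. (2022) introduced H-divergences for this purpose. Their main illustration asks whether climate change alters the best crop at each of thousands of locations. Their permutation test, however, is calibrated for the null hypothesis $p=q$. The hypothesis that the change is harmless is much larger: it says only that $p$ and $q$ share an optimal action.

Sharp sample complexities are known for individual hypotheses of this kind. With $k$ contexts and fixed accuracy, testing equality takes $\Theta(k^{2/3})$ samples (Batu et al., 2000; Valiant, 2011; Chan et al., 2014), testing conditional independence takes $\Theta(k^{6/7})$ (Canonne et al., 2018), and testing monotonicity over a matching takes $\Theta(k/\log k)$ (Aliakbarpour et al., 2019). Estimating an optimal loss can save a logarithmic factor over learning (Valiant & Valiant, 2011; Jiao et al., 2017). Recent work also studies tests for the suboptimality of a decision (Zheng et al., 2026) and compares policy problems by sample complexity (Bastani et al., 2026). To our knowledge, no criterion was known that says which decision tasks can be tested much faster than they can be learned.

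We give such a criterion. Consider the pairs of distributions in a *single* context that share an optimal action. If this set is algebraic, testing saves a power of $k$ over learning. If it is not, no test saves any power of $k$. The power is determined up to a constant factor by the degree of the equations, and we find it exactly for the tasks in Table 1.

| Question | Decision in each context | Samples |
|---|---|---|
| Is $p=q$? | any | $O(k^{2/3})$, known |
| Does the shift affect decisions? | any nontrivial task | $\Omega(k^{6/7})$ |
| | mean, or strictly proper scoring rule | $\Theta(k^{6/7})$ |
| | ridge regression in $\mathbb R^d$ | $\Theta(k^{1-1/(4d+3)})$ |
| | finitely many actions | $\Theta(k/\log k)$ |
| | loss $(y-a)^4$, four or more outcomes | $\Theta(k/\log k)$ |
| What are the best actions? | any nontrivial task | $\Theta(k)$, known |

Table 1: Sample complexity at fixed small accuracy. The scoring rule case is conditional independence testing.

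The closest earlier work is Canonne et al. (2018), whose test also estimates a squared polynomial in each context. Polynomial constraints are used for tests in a single population by Sturma et al. (2024) and McCormack (2025). Our lower bounds combine two known devices: hiding light contexts among heavy ones (Batu et al., 2000; Diakonikolas & Kane, 2016) and moment matching (Wu & Yang, 2019). What is new is the criterion, the general exponents, and the classification of decision tasks.

## 2 BACKGROUND

### 2.1 H-DIVERGENCE

Let $\mathcal Y$ be a finite outcome set and $\ell:\mathcal Y\times\mathcal A\to[0,1]$ a loss whose set of loss vectors is closed. Extend the H-entropy to vectors $u\in\mathbb R_+^{\mathcal Y}$, and define its superadditivity gap:

$$H_\ell(u)=\min_a\sum_y u_y\,\ell(y,a),\qquad g_\ell(u,v)=H_\ell(u+v)-H_\ell(u)-H_\ell(v).$$

For distributions $p,q$, the H-Jensen Shannon divergence is $g_\ell(p,q)/2$. The gap $g_\ell(u,v)$ is the smallest total regret of one action on $u$ and $v$, so it vanishes exactly when they share an optimal action. A task is *nontrivial* if $g_\ell\not\equiv0$, that is, if no action is optimal for every outcome.

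### 2.2 DECISIONS IN MANY CONTEXTS

A sample is a pair $(z,y)\in[k]\times\mathcal Y$. The decision maker chooses $(a_1,\dots,a_k)$ and pays $\ell(y,a_z)$. Writing $p_z=p(z,\cdot)$, the H-Jensen Shannon divergence of this task is

$$D(p,q)=\frac12\sum_{z=1}^k g_\ell(p_z,q_z).$$

The context frequencies are unknown and may differ between $p$ and $q$. Let $n_\ell(k,\epsilon)$ be the least number of samples from each distribution that distinguishes $D(p,q)=0$ from $D(p,q)\ge\epsilon$, with both error probabilities at most $1/3$. All asymptotics are for $k\to\infty$, with the task and $\epsilon$ fixed.

## 3 DEFINITION AND THEORETICAL PROPERTIES

### 3.1 SQUARED LOSS

Squared loss shows the mechanism. Write $|v|$ for the sum of the coordinates of $v$. Two vectors share an optimal action exactly when

$$P(u,v)=\Big(|v|\sum_y y\,u_y-|u|\sum_y y\,v_y\Big)^2=0.$$

Four samples from one context give an unbiased estimate of $P$. With $n\ll k$ samples there are at least about $k(n/k)^4$ such groups, and the sum of the estimates fluctuates by $O(\sqrt n)$. The signal exceeds the noise at $n\approx k^{6/7}$. We will show that a polynomial identity of this sort is the only possible source of a power saving.

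### 3.2 GENERAL LOCAL HYPOTHESES

A *form* is a real homogeneous polynomial. A vector is *positive* if all its coordinates are, and $\Delta$ denotes the probability simplex.

**Definition 1** (Local discrepancy). *A local discrepancy is a continuous function $g\not\equiv0$ on $\mathbb R_+^r$ such that $0\le g(v)\le|v|$, $g(cv)=cg(v)$ for $c\ge0$, and the zero set $V$ of $g$ contains a positive vector. For a distribution $\pi$ on $[k]\times[r]$, let $G(\pi)=\sum_z g(\pi_z)$. Let $n_g(k,\epsilon)$ be the sample complexity of testing $G(\pi)=0$ against $G(\pi)\ge\epsilon$.*

The null hypothesis says that the conditional distribution in every context lies in $V$. For a nontrivial task, $g_\ell$ is a local discrepancy with $r=2|\mathcal Y|$.

**Proposition 1.** *For $g=g_\ell$ and an absolute constant $C$, we have $n_\ell(k,\epsilon)\le n_g(k,\epsilon)\le C\,n_\ell(k,\epsilon/2)/\epsilon$.*

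**Definition 2** (Certificates and matched pairs). *We call $V$ algebraic if it is the common zero set in $\mathbb R_+^r$ of a family of forms.*

*A certificate is a form that is nonnegative on $\mathbb R_+^r$ and vanishes there exactly on $V$. Let $t$ be the least degree of a certificate.*

*A matched pair of order $L$ consists of finitely supported probability measures $\sigma_0,\sigma_1$ on $\mathbb R_+^r$ with $\sigma_0(V)=1>\sigma_1(V)$ and equal moments of all degrees up to $L$. Let $t_0$ be the least order for which no matched pair exists.*

Every algebraic $V$ has a certificate: take finitely many defining forms, equalize their degrees with powers of $|v|$, and add their squares. A *semialgebraic* set is a finite Boolean combination of polynomial equations and inequalities.

### 3.3 THE DICHOTOMY

**Theorem 1.** *For every local discrepancy there is $\epsilon_0>0$ such that the following hold for each $\epsilon\in(0,\epsilon_0)$.*

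1. *If $V$ is algebraic, then $t/2\le t_0\le t$, and*
$$\Omega\big(k^{1-1/(2t_0-1)}\big)\le n_g(k,\epsilon)\le O\big(k^{1-1/(2t-1)}\big).$$
2. *If $V$ is not algebraic, then $k^{1-o(1)}\le n_g(k,\epsilon)\le O(k/\log k)$.*
3. *If $V$ is semialgebraic but not algebraic, then $n_g(k,\epsilon)=\Theta(k/\log k)$.*

All proofs are in Appendix A. Part 2 holds even though $g$ can be approximated on $\Delta$ by polynomials to any accuracy. The reason is that the context frequencies are unknown. A few heavier contexts, of negligible total probability, can magnify an approximation error until it cancels the signal. Only an exact identity is immune to this.

### 3.4 EXACT EXPONENTS

The bounds in part 1 coincide under either of two conditions.

**Proposition 2.** *If a segment in $\mathbb R_+^r$ is not contained in $V$ and has $m$ points of $V$ in its relative interior, then $t_0\ge2m$. Moreover $t_0=t=2m$, so that $n_g=\Theta(k^{1-1/(4m-1)})$ for small $\epsilon$, in each of these cases:*

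1. *Such a segment exists, and $V$ is defined by forms of degree at most $m$.*
2. *$V$ is the zero set of one irreducible form of degree $m$ whose gradient is nonzero at some positive zero.*

In case 2, the form $v_1-v_2$ gives the closeness exponent $2/3$, and the $2\times2$ determinant gives the conditional independence exponent $6/7$. Testing that $k$ tables of size $3\times3$ all have rank at most two has exponent $10/11$. Testing that $k$ tables of size $2\times2\times2$ have no three-way interaction has exponent $14/15$.

## 4 APPLICATION: WHICH DECISIONS CAN BE TESTED

### 4.1 COMMON DECISION TASKS

Bounded losses are rescaled to $[0,1]$ where needed.

**Theorem 2.** *For every nontrivial task and all small enough $\epsilon$, we have $\Omega(k^{6/7})\le n_\ell(k,\epsilon)\le O(k/\log k)$. In addition:*

1. *Suppose two distributions on $\mathcal Y$ share an optimal action exactly when a fixed vector statistic $f$ has the same mean under both. Then $n_\ell=\Theta(k^{6/7})$.*
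2. *Suppose $\ell(y,a)=a^\top A_ya-2b_y^\top a+c_y$, where each $A_y$ is positive definite and $a$ ranges over a ball in $\mathbb R^d$ containing the minimizers of all expected losses. If the pairs $(A_y,b_y)$ span $\mathrm{Sym}_d\times\mathbb R^d$, then $n_\ell=\Theta(k^{1-1/(4d+3)})$.*
3. *If $\mathcal A$ is finite, then $n_\ell=\Theta(k/\log k)$.*

Part 1 covers bounded strictly proper scoring rules and the losses that generate the maximum mean discrepancy. Part 2 covers ridge regression, already with covariates in $\{-1,0,1\}^d$ and responses in $\{-1,1\}$.

**Example: Agriculture** Choosing one of finitely many crops at each location falls under part 3. Since $D$ is at most the total variation distance, a harmful change can be distinguished from no change with $O(k^{2/3})$ samples. Distinguishing it from a harmless change takes $\Theta(k/\log k)$.

### 4.2 SCALAR DECISIONS

For smooth convex decisions in one variable we can determine the exponent in every case. Let $\mathcal A$ be a compact interval. Suppose each $\ell(y,\cdot)$ is continuously differentiable and strictly convex, with an interior minimizer, and that these minimizers are not all equal. Let $J$ be the open interval between the smallest and the largest of them. Define

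$$\psi(a)=\big(\partial_a\ell(y,a)\big)_{y\in\mathcal Y},\qquad s=\dim\operatorname{span}\{\psi(a):a\in J\}.$$

**Theorem 3.** *For all small enough $\epsilon$:*

1. *If $s=2$, then $n_\ell=\Theta(k^{6/7})$.*
2. *If $s=3$ and $V$ is algebraic, then $\psi$ traces an arc of a projective plane curve of odd degree $\kappa\ge3$, and $n_\ell=\Theta(k^{1-1/(8\kappa-1)})$.*
3. *In all other cases, and in particular whenever $s\ge4$, $V$ is not algebraic and $n_\ell=k^{1-o(1)}$.*

When $s=2$, the optimal action is a function of a ratio of two expectations.

**Example: Quartic loss** For $(y-a)^4$ on four or more real outcomes, $s=4$ and $V$ is semialgebraic, so $n_\ell=\Theta(k/\log k)$. The obstruction comes from complex numbers. The optimal action is the real root of a cubic, and two such cubics can share their complex roots while having different real roots. No polynomial identity separates these pairs from harmless shifts.

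## A PROOFS

**Proposition 1.** *The two sample problem and the problem of Definition 1 are equivalent.*

*Proof of Proposition 1.* Samples from $p$ and $q$, together with fair coins, simulate $\pi=(p/2,q/2)$, and $G(\pi)=D(p,q)$. This gives the first inequality.

Conversely, write $\pi=(\alpha p,(1-\alpha)q)$. Since $g_\ell$ is a minimum total regret, $G(\pi)\le\min\{\alpha,\,1-\alpha,\,2D(p,q)\}$. Also, $G(\pi)=0$ implies $D(p,q)=0$ when $0<\alpha<1$. Amplify the two sample test at accuracy $\epsilon/2$ to error $1/10$, and draw $Cn_\ell(k,\epsilon/2)/\epsilon$ samples from $\pi$. Accept if either half has too few samples for that test, and otherwise run it. $\square$

**Theorem 1.** *A power of $k$ can be saved exactly when $V$ is algebraic, with the bounds of Section 3.3.*

*Proof of Theorem 1.* We use four lemmas, whose proofs follow this one.

**Lemma 1.** *A certificate of degree $t$ gives $n_g=O(k^{1-1/(2t-1)})$.*

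**Lemma 2.** *Every local discrepancy has $n_g=O(k/\log k)$.*

**Lemma 3.** *Fix $\gamma>0$ and $\epsilon\le\gamma/16$. Consider matched pairs of order $L\ge1$, supported in $\{|v|\le W\}$, with $\int|v|\,d\sigma_1\le1$ and $\int g\,d\sigma_1\ge\gamma$.*

*(a) One such pair gives $n_g=\Omega(k^{1-1/(2L+1)})$.*

*(b) If such pairs exist for every $L$ with $W=2L^2$, then $n_g=\Omega(k/\log k)$.*

**Lemma 4.** *Let $v^*\in\Delta\setminus V$. Suppose $|P(v^*)|\le B_j\max_{V\cap\Delta}|P|$ for all forms $P$ of degree $j$, for $1\le j\le L$. For $W\ge L^2+1$, put*

$$M=e^2\sum_{j=1}^L\frac{B_j\,(2L^2/W)^{j-1}}{(j-1)!}.$$

*Then there is a pair as in Lemma 3 with $\gamma=g(v^*)/(M+1)$.*

By finite dimensionality, a finite $B_j$ exists exactly when every form of degree $j$ that vanishes on $V$ also vanishes at $v^*$.

*Part 1.* A certificate integrates to zero under $\sigma_0$ and to a positive number under $\sigma_1$, so $t_0\le t$. The forms of degree at most $t_0$ that vanish on $V$ have no other common zero in the orthant, since otherwise Lemma 4 would give a matched pair of order $t_0$. Adding their squares gives $t\le2t_0$.

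The upper bound is Lemma 1. For the lower bound, take a matched pair of order $t_0-1$, dilate it so that $\int|v|\,d\sigma_1\le1$, and apply Lemma 3(a). The bound is trivial if $t_0=1$.

*Part 2.* Some $v^*\in\Delta\setminus V$ is a zero of every form vanishing on $V$, so all $B_j$ are finite. For each $L$, choose $W$ large enough that $M\le e^2(B_1+1)$. Then $\gamma$ can be taken independent of $L$. Lemma 3(a) gives $n_g=\Omega(k^{1-1/(2L+1)})$ for every $L$, on one common range of $\epsilon$. The upper bound is Lemma 2.

*Part 3.* We use the following theorem of Sadullaev (1983). Let $Z\subset\mathbb C^r$ be an irreducible algebraic variety, and let $K\subset Z$ be compact and not pluripolar in $Z$. Then for each $z\in Z$ there is $B$ with $|P(z)|\le B^{\deg P}\max_K|P|$ for all polynomials $P$.

Take $v^*$ as in part 2. Homogenizing with $|v|$ shows that it lies in the complex Zariski closure of $V\cap\Delta$. Let $Z$ be an irreducible component of that closure containing $v^*$, and put $K=V\cap\Delta\cap Z$. This set is semialgebraic and Zariski dense in $Z$. Its real dimension therefore equals $\dim_{\mathbb C}Z$, which is positive because $v^*\notin K$. So $K$ contains a real analytic, totally real submanifold of maximal dimension in the regular part of $Z$, and is not pluripolar.

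We may thus take $B_j=B^j$. With $W=2L^2$ we get $M\le e^2Be^B$ for all $L$, and Lemma 3(b) applies. $\square$

In Lemmas 1 and 2 we draw a Poisson$(n)$ number of samples, which changes the sample size by at most a constant factor with probability $1-o(1)$. Write $N_z$ for the count in context $z$ and $\theta_z=\pi_z/|\pi_z|$ for its conditional distribution.

*Proof of Lemma 1.* After scaling the certificate $P$, there is $h:[r]^t\to[-1,1]$ whose mean on $t$ independent draws from $\theta$ is $P(\theta)$. Divide the samples of each context into disjoint groups of $t$, discarding any remainder. Let $T$ be the sum of $h$ over all groups, and reject if $T>4\sqrt n$.

Given the counts, the summands are independent, and $T$ has mean $\mu=\sum_z\lfloor N_z/t\rfloor P(\theta_z)$. Hence $\mathbb E(T-\mu)^2\le n$, and $|T-\mu|\le4\sqrt n$ with probability at least $15/16$. Under the null, $\mu=0$.

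Suppose $G(\pi)\ge\epsilon$. The contexts with $g(\theta_z)\ge\epsilon/2$ have total probability at least $\epsilon/2$. By compactness, $P(\theta_z)\ge\eta$ on them, for some $\eta>0$ depending only on $g,P,\epsilon$. Put $w=\epsilon/(4k)$. Discarding those of probability below $w$ leaves total probability at least $\epsilon/4$.

For the analysis, use independent randomness to carve $\lfloor|\pi_z|/w\rfloor$ cells of probability $w$ from each remaining context. There are at least $k/2$ cells. If $nw\le1$, each independently receives at least $t$ samples with probability at least $(nw)^t/(e\,t!)$. Each such cell contributes at least $\eta$ to $\mu$, and no context contributes negatively.

For $n=Ck^{1-1/(2t-1)}$, we have $k(n/k)^t=C^{t-1/2}\sqrt n$. For large $C$, binomial concentration gives $\mu>8\sqrt n$ with probability at least $0.9$. $\square$

*Proof of Lemma 2.* Put $\eta=\epsilon/8$. By uniform continuity there is $m$ such that $Q(\theta)=\mathbb E\,g(\hat\theta_m)$ is within $\eta$ of $g(\theta)$ on $\Delta$, where $\hat\theta_m$ is the empirical distribution of $m$ draws. Take $n=Ck/\log k$.

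First flatten the contexts as in Diakonikolas & Kane (2016). Draw a pilot sample with counts $N'_z$, and randomly split context $z$ into $1+N_z'$ equally likely contexts. This leaves $G$ unchanged. Let $\mu_z$ now denote the expected counts of the new contexts. Since $\mathbb E[1/(1+N)]\le1/\mathbb EN$ for Poisson $N$, we have $\mathbb E\sum_z\mu_z^2\le n$. So with probability at least $0.9$ there are at most $3k$ contexts and $\sum_z\mu_z^2\le20n$. Condition on such a pilot sample.

Our weights are related to the smoothing of Orlitsky et al. (2016). For $x\ge0$, the Laguerre polynomials and the Bessel function $J_0$ satisfy (Szegő, 1975)

$$|L_j(x)|\le e^{x/2},\qquad \mathbb E\,L_N(x)=J_0(2\sqrt{\mu x})\quad\text{for }N\sim\mathrm{Poisson}(\mu).$$

Also $|J_0|\le1$, and $J_0$ tends to zero at infinity. Set $x=(\log k)/(2m)$ and

$$b(j)=\sum_{i=1}^m(-1)^{i-1}\binom mi L_j(ix),\qquad w(j)=j\big(1-b(j-1)\big),\quad w(0)=0.$$

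An $m$-th finite difference annihilates polynomials of degree below $m$. Thus $b(j)=L_j(0)=1$ for $j<m$, and $w(j)=0$ for $j\le m$. Let $U_z$ be $g$ of the empirical distribution of the first $m$ outcomes in context $z$, and define $\hat G=n^{-1}\sum_zw(N_z)U_z$. Then

$$\mathbb E\hat G=\frac1n\sum_z\mu_z\big(1-R(\mu_z)\big)Q(\theta_z),\qquad R(\mu)=\sum_{i=1}^m(-1)^{i-1}\binom miJ_0\big(2\sqrt{i\mu x}\big).$$

We have $|R|\le2^m$, and $|R(\mu)|\le\eta$ once $\mu x\ge A$, for a constant $A=A(m,\eta)$. The bias is therefore at most $2\eta+3k\,2^mA/(nx)$, which is at most $3\eta$ for large $C$. Since $|b|\le2^mk^{1/4}$, the variance is $O\big(k^{1/2}n^{-2}\sum_z(\mu_z^2+\mu_z)\big)=o(1)$. Reject when $\hat G>\epsilon/2$. $\square$

*Proof of Lemma 3.* Fix a positive $v_0\in V\cap\Delta$ and a parameter $\lambda\le1/2$ with $k\lambda\to\infty$. Under hypothesis $i\in\{0,1\}$, draw intensity vectors $\Lambda_1,\dots,\Lambda_k$ independently as follows. With probability $\lambda$ set $\Lambda_z=v_0$, and otherwise set $\Lambda_z=\lambda v$ with $v\sim\sigma_i$. Observe independent Poisson counts with these intensities. Let $Q_i$ be the law of one context's count vector, and let $\pi$ be the normalized intensity.

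Under hypothesis 0, $G(\pi)=0$. Under hypothesis 1,

$$\mathbb E|\Lambda_z|\le2\lambda,\qquad \mathbb Eg(\Lambda_z)\ge\lambda\gamma/2,\qquad \mathbb Eg(\Lambda_z)^2\le\mathbb E|\Lambda_z|^2\le\lambda+\lambda^2W.$$

In both cases below $W=o(k)$. Chebyshev's inequality then gives $\sum_z|\Lambda_z|\le4k\lambda$ and $\sum_zg(\Lambda_z)\ge k\lambda\gamma/4$ with probability $1-o(1)$. On that event $G(\pi)\ge\epsilon$.

Under either hypothesis, the contexts with intensity $v_0$ supply at least $k\lambda/2$ samples with probability $1-o(1)$. Given the intensities and the total count, the samples in random order are i.i.d. from $\pi$. A test using at most $k\lambda/2$ samples would therefore force $\mathrm{TV}(Q_0^k,Q_1^k)\ge1/3-o(1)$. On the other hand,

$$\mathrm{TV}(Q_0^k,Q_1^k)^2\le k\,h^2,\qquad h^2=\sum_c\Big(\sqrt{Q_0(c)}-\sqrt{Q_1(c)}\Big)^2.$$

It suffices to make $kh^2\le1/16$. Write $\mathrm{Poi}_a$ for the product Poisson law with mean $a$, and $\nu=\sigma_0-\sigma_1$. Then $Q_0-Q_1=(1-\lambda)\int\mathrm{Poi}_{\lambda v}\,d\nu(v)$.

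(a) Since $Q_0\ge\lambda\,\mathrm{Poi}_{v_0}$,

$$h^2\le\sum_c\frac{(Q_0(c)-Q_1(c))^2}{\lambda\,\mathrm{Poi}_{v_0}(c)}\le\frac1\lambda\iint K(\lambda v,\lambda v')\,d\nu(v)\,d\nu(v'),$$

where

$$K(a,b)=\sum_c\frac{\mathrm{Poi}_a(c)\,\mathrm{Poi}_b(c)}{\mathrm{Poi}_{v_0}(c)}=\exp\Big(1-|a|-|b|+\sum_y\frac{a_yb_y}{v_{0,y}}\Big).$$

This function is entire. Every Taylor term of degree at most $L$ in $a$, or at most $L$ in $b$, integrates to zero. Hence $h^2=O(\lambda^{2L+1})$. Take $\lambda=ck^{-1/(2L+1)}$ with $c$ small.

(b) Take $L=\lceil2\log k\rceil$ and $\lambda=1/(4e^2L)$, so that $2\lambda W=L/e^2$. The degree $j$ parts of $\mathrm{Poi}_a(c)=e^{-|a|}a^c/c!$ have absolute values summing over $c$ to $(2|a|)^j/j!$. The parts with $j\le L$ cancel, so

$$h^2\le\sum_c|Q_0(c)-Q_1(c)|\le2\sum_{j>L}\frac{(L/e^2)^j}{j!}\le2\sum_{j>L}e^{-j}\le\frac2{k^2}.\qquad\square$$

*Proof of Lemma 4.* Let $S=\{v\in V:1\le|v|\le W\}$. Consider a polynomial $P=P_1+\dots+P_L$, with $P_j$ a form of degree $j$, such that $|P(v)|\le|v|$ on $S$. For $\theta\in V\cap\Delta$, the polynomial $f(x)=\sum_jP_j(\theta)x^{j-1}$ is bounded by 1 on $[1,W]$. The extremal property of Chebyshev polynomials bounds it on $[0,W]$ by

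$$T_L\Big(1+\frac2{W-1}\Big)\le e^{2L/\sqrt{W-1}}\le e^2.$$

Applying Markov's derivative inequality $j-1$ times gives $|P_j(\theta)|\le e^2(2L^2/W)^{j-1}/(j-1)!$. Consequently $|P(v^*)|\le M$.

By separation, the functional $P\mapsto P(v^*)/M$ lies in the convex hull of the functionals $P\mapsto\pm P(v)/|v|$, $v\in S$. So there are finitely supported positive measures $\sigma_\pm$ on $S$ with

$$P(v^*)=\int P\,d(\sigma_+-\sigma_-),\qquad\int|v|\,d(\sigma_++\sigma_-)\le M,$$

for every $P$ of degree at most $L$ without constant term. The measures $\sigma_+/(M+1)$ and $(\delta_{v^*}+\sigma_-)/(M+1)$ have total mass at most 1, because $|v|\ge1$ on $S$. Completing them with atoms at the origin gives the required $\sigma_0$ and $\sigma_1$. $\square$

**Proposition 2.** *A segment through $m$ points of $V$ gives $t_0\ge2m$, and $t_0=t=2m$ in the two cases of Section 3.4.*

*Proof of Proposition 2.* Let $S$ be a segment or the simplex, meeting $V$ but not contained in it. Suppose that every polynomial of degree at most $L$ that is nonnegative on $S$ and zero on $V\cap S$ is zero on all of $S$. We claim that $t_0>L$.

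Let $\Phi$ list the monomials of degree at most $L$. The set $\operatorname{conv}\Phi(V\cap S)$ meets the relative interior of $\operatorname{conv}\Phi(S)$, since otherwise a proper supporting hyperplane would give a forbidden polynomial. For any $v^*\in S\setminus V$, a relative interior point can be written as a convex combination that gives $\Phi(v^*)$ positive weight. This yields a matched pair of order $L$.

On a segment, a nonnegative polynomial with $m$ interior zeros has $2m$ zeros counted with multiplicity. The claim applies with $L=2m-1$.

In case 2, let $F$ be the irreducible form. Let $P$ be nonnegative on $\Delta$ and zero on $V\cap\Delta$, and homogenize it. Near the given positive zero, $V$ is a smooth real hypersurface, and so is Zariski dense in $\{F=0\}$. Hence $P=FP'$. There $F$ changes sign and $P$ does not, so $P'$ vanishes on the same hypersurface. Thus $F^2$ divides $P$, and the claim again applies with $L=2m-1$.

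In both cases a sum of squares gives $t\le2m$. $\square$

**Theorem 2.** *Every nontrivial task needs $\Omega(k^{6/7})$ samples, and the three families of Section 4.1 have the stated orders.*

*Proof of Theorem 2.* By Proposition 1 we may work with $g_\ell$. By continuity there are positive $p,q$ with $g_\ell(p,q)>0$. The positive vectors $(p,cp)$ and $(cq,q)$ lie in $V$, and for small $c>0$ their midpoint does not. Extending the segment between them slightly gives $t_0\ge4$. Theorem 1 now gives the general bounds.

*Part 1.* The set $V$ is defined by the quadratic equations $|v|\sum_yu_yf(y)=|u|\sum_yv_yf(y)$. Apply Proposition 2 with $m=2$.

*Part 2.* Write $(A_u,b_u)=\sum_yu_y(A_y,b_y)$. For $u\ne0$, the optimal action is $A_u^{-1}b_u$. Therefore

$$(u,v)\in V\iff\operatorname{rank}\begin{pmatrix}A_u&b_u\\A_v&b_v\end{pmatrix}\le d,$$

including when $u$ or $v$ is zero. So $V$ is defined by minors of degree $d+1$. It remains to find a segment with $d+1$ points of $V$.

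After an affine change of the action variable, the all-ones vector maps to $(I,0)$. By the spanning assumption, every segment of pairs $(A,b)$ close to $(I,0)$ lifts to a segment of positive vectors. Let $u(\tau)$ lift

$$\big(I+\tau\operatorname{diag}(1,\dots,d),\ \tau\mathbf 1\big),\qquad|\tau|\le\tau_0,$$

with $\tau_0$ small. Its optimal action $a(\tau)$ has coordinates $a_j(\tau)=\tau/(1+j\tau)$.

Consider pairs $(S(\tau),c(\tau))\in\mathrm{Sym}_d\times\mathbb R^d$ that are affine in $\tau$. They form a space of dimension $d(d+1)+2d$. Requiring $S(\tau)a(\tau)=c(\tau)$ at $d+1$ chosen points of $(-\tau_0,\tau_0)$ leaves dimension at least $2d$.

Suppose this equation holds identically. There can be no pole at $\tau=-1/j$, so column $j$ of $S(-1/j)$ vanishes. By symmetry, each off-diagonal entry is an affine function with two zeros, and hence is zero. Each $S_{jj}$ is a multiple of $1+j\tau$, and $c$ is determined by $S$. These solutions form a space of dimension only $d$.

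So some $(S,c)$ satisfies the equation at the $d+1$ points but not identically. Add a small multiple of it to the displayed segment, and lift the result to $v(\tau)$. The segment $(u(\tau),v(\tau))$ meets $V$ at those points and is not contained in $V$. Apply Proposition 2 with $m=d+1$.

*Part 3.* Let $C_a$ be the polyhedral cone on which $a$ is optimal. Then $V=\bigcup_aC_a\times C_a$ is semialgebraic and has nonempty interior. It is not the whole orthant, so it is not algebraic. Apply part 3 of Theorem 1. $\square$

**Theorem 3.** *Scalar decisions have the exponents listed in Section 4.2.*

*Proof of Theorem 3.* For nonzero $u\ge0$, the optimal action $a(u)\in\bar J$ is the unique solution of $u\cdot\psi(a)=0$, and it is continuous in $u$. The vector $\psi(a)$ is never zero, and it has coordinates of both signs exactly when $a\in J$. So positive vectors $u$ attain exactly the actions in $J$. Uniqueness makes the projective map $a\mapsto[\psi(a)]$ injective on $J$. In particular, $s\ge2$.

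If $s=2$, let $f,h$ be a basis of the span. By uniqueness, $(u\cdot f,u\cdot h)\ne0$ for nonzero $u\ge0$. So $V$ is defined by $(u\cdot f)(v\cdot h)=(u\cdot h)(v\cdot f)$ and is algebraic. By Theorem 1, it now suffices to treat algebraic $V$, for arbitrary $s$.

*The complex curve.* A point $[w]$ belongs to the arc $\{[\psi(a)]:a\in J\}$ exactly when there is a positive $u$ such that, for all positive $v$, $v\cdot w=0$ is equivalent to $(u,v)\in V$. The arc is therefore semialgebraic. It has dimension one, being an injective continuous image of an interval. Hence the image of some open interval $J_0\subset J$ is Zariski dense in an irreducible complex projective curve $\Gamma$. This curve is invariant under conjugation. Let $\kappa$ be its degree.

Let $F(u,v)$ be the Chow form of $\Gamma$ (Gelfand et al., 1994). It is irreducible, has degree $\kappa$ in each argument, and vanishes exactly when $u\cdot w=v\cdot w=0$ for some $[w]\in\Gamma$. We may take it to be real.

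The positive pairs with $a(u)=a(v)\in J_0$ are Zariski dense in $\{F=0\}$, because they are dense in $w^\perp\times w^\perp$ for infinitely many $[w]\in\Gamma$. Since $V$ is algebraic, it follows that

$$u,v\ge0\ \text{ and }\ F(u,v)=0\quad\Longrightarrow\quad(u,v)\in V.\tag{1}$$

Fix a positive $u$ and a point $[w]\in\Gamma$ with $u\cdot w=0$. Every real $v$ near $u$ with $v\cdot w=0$ is positive, so (1) gives $v\cdot\psi(a(u))=0$. Taking orthogonal complements,

$$\psi(a(u))\in\operatorname{span}(w,\bar w).\tag{2}$$

Every hyperplane meets $\Gamma$, so (2) shows that the linear span of $\Gamma$ has dimension $s$.

*The curve is planar and of odd degree.* The positive $u$ with $a(u)\in J_0$ form a nonempty open set. Choose a general one. Its hyperplane meets $\Gamma$ in $\kappa$ distinct points, one of which is $[\psi(a(u))]$. By (2), the others are non-real, and each conjugate pair is collinear with $[\psi(a(u))]$. So $\kappa$ is odd.

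The general position theorem (Arbarello et al., 1985, Chapter III) states that a general hyperplane meets an irreducible curve of degree $\kappa$ spanning $\mathbb P^{s-1}$ in $\kappa\ge s-1$ points, any $s-1$ of which are linearly independent. For $s\ge4$ this contradicts the collinearity above. Hence $s\le3$. We have $\kappa=1$ if $s=2$, and $\kappa\ge3$ if $s=3$.

*The exponent.* Since $\kappa$ is odd, every real hyperplane contains a real point of $\Gamma$. For positive $u$, that point is $[\psi(a(u))]$ by (2). By continuity, $[\psi(a)]\in\Gamma$ for all $a\in\bar J$, so $F$ vanishes on $V$. With (1), this shows that $V$ is the zero set of $F$ in the orthant. Its positive zeros are Zariski dense in $\{F=0\}$, so one of them is nonsingular. Proposition 2 with $m=2\kappa$ gives $n_\ell=\Theta(k^{1-1/(8\kappa-1)})$. $\square$

## B DISCUSSIONS

**Future Work** The dichotomy covers every bounded loss on a finite outcome set, but three quantitative questions remain open here.

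- If $t_0<t$, Theorem 1 confines the exponent to an interval. We do not know whether this case occurs for a decision task.
- If $V$ is not semialgebraic, the exponent is 1, but we do not determine the factor $k^{o(1)}$.
- Our constants depend on $\epsilon$ and on the outcome set, and we have not determined that dependence.

**Computation Issues** Given a certificate, the test of Lemma 1 groups samples by context and adds up a fixed kernel. It solves no optimization problem, and its threshold does not depend on $k$ or $\epsilon$.
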